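\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsfonts,tcolorbox}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dm}{\delta_{\min}}
\DeclareMathOperator{\val}{val}

\begin{document}
\title{Value Iteration with Logarithmically Many Nested Guesses: Tight Bounds for Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Bounds for Value Iteration with Guessing}
\institute{}
\maketitle

\begin{abstract}
Value Iteration (VI) may need exponentially many Bellman updates on a Markov chain (MC) or Markov decision process (MDP) with $n$ states.
One remedy is to guess the value of a state, solve the rest recursively, and verify the guess.
It is known that $\calO(\sqrt n)$ nested guesses make VI subexponential on MCs, and the extension to MDPs was posed as an open problem.
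In this work, we determine the power of this technique.
First, we show that each additional nested guess halves the exponent, at a polynomial overhead, on every MDP with a weighted reachability objective or a stochastic shortest path objective with finite values.
Thus $\lfloor\log_2 n\rfloor+1$ nested guesses give a quasi-polynomial algorithm with no preprocessing.
Second, for reachability with fair coins and constant precision, we prove that the shortest guess-and-verify computation with $k\le n$ nested guesses has worst-case length
$2^{\Theta(n/2^k+\log^2 n/\log(2+k/\log n))}$.
The lower bound holds for MCs.
The upper bound is attained by our algorithm for $k=\calO(\log n)$ and is an existence result for larger $k$.
These computations approach the reachability value from below.
Finally, we show that $o(n)$ nested guesses leave VI exponential when approaching it from above, and from both sides in stochastic games.
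\end{abstract}

\section{Introduction}

\paragraph{Markov Chains and Markov Decision Processes.}
A Markov chain (MC) describes a finite system that evolves at random, and a Markov decision process (MDP) adds a controller who chooses some of the transitions~\cite{BK,Put}.
Two basic quantities in verification and planning are the best expected weight of the target that is reached (weighted reachability) and the least expected cost of reaching a target (stochastic shortest path, SSP).
In both cases the optimum is called the value.

\paragraph{Value Iteration.}
Value Iteration (VI) keeps one number per state and repeatedly recomputes it from the numbers at the successors.
Such a step is a Bellman update.
VI needs little memory, and its sound variants~\cite{HM,HK,QK} are standard in model checkers.
However, a chain with $n$ states may take $2^{\Omega(n)}$ steps to reach a target, and then VI is equally slow.

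\paragraph{Guessing.}
Chatterjee, JafariRaviz, Saona, and Svoboda~\cite{CJSS} attack this problem by guessing.
They hold a state at a tentative value, approximate the other values recursively, and test the guess with one Bellman update.
For MCs, a graph search finds $\calO(\sqrt n)$ states to guess, and $(n\log(w_{\max}/\eps)/\dm)^{\calO(\sqrt n)}$ updates suffice.
Here $\eps$ is the error, $w_{\max}$ the largest weight, and $\dm$ the smallest positive transition probability.

\paragraph{Question.}
In an MDP, the states worth guessing depend on an optimal strategy, which is unknown.
The main question of~\cite{CJSS} is whether subexponentially many updates suffice for MDPs after a polynomial-time preprocessing, and stochastic games are proposed there as a further direction.
Behind both lies a more basic question: how much can $k$ nested guesses achieve?

\paragraph{Our Contribution.}
We call a sequence of updates, guesses, and verifications a \emph{run}.
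Its \emph{depth} is the largest number of guesses that are open together.
\begin{itemize}
\item \emph{Logarithmic depth for MDPs.}
We give a deterministic algorithm of depth $k\le\lfloor\log n\rfloor+1$ that uses $\lambda^{\calO(k+1)}\dm^{-\lfloor n/2^k\rfloor}$ updates, where $\lambda=n+\log(1/\dm)+\log(w_{\max}/\eps)$.
It handles weighted reachability and SSP with finite values, and needs no preprocessing.
At the largest depth the bound is $\lambda^{\calO(\log n)}$.
This answers the question of~\cite{CJSS}, and lowers the depth and the exponent from $\sqrt n$ to $\log n$ even for MCs.
See Theorem~\ref{thm:alg}.

\item \emph{A tight trade-off.}
For reachability with fair coins and constant precision, we determine the length of the shortest run at every depth, up to a constant factor in the exponent.
Our algorithm is optimal in this sense for all $k=\calO(\log n)$.
Runs of polynomial length always exist exactly when $k=n^{\Omega(1)}$.
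See Theorem~\ref{thm:tradeoff}.

\item \emph{Limits of guessing.}
The runs above approach the reachability value from below.
At depth $o(n)$, runs from above can require exponential length.
In stochastic games this holds on both sides.
See Theorem~\ref{thm:games}.
\end{itemize}

The upper bounds rest on a separator property of arbitrary MCs (Lemma~\ref{lem:sep}).
After removing one suitable state, the others split into parts of at most half the size, and the chain changes part only polynomially often in expectation.
The graph itself need not have any small separator.

\paragraph{Related Works.}
Guessing and verifying values is used in~\cite{CMSS} for stochastic games of bounded treewidth, where a recursion on graph separators takes quasi-polynomial time.
Our algorithm is a recursion of this kind that needs no assumption on the graph.
Removing about $\sqrt n$ states is also used for matrix inversion in~\cite{GNY}.

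Outside the guess-and-verify framework, MDPs are solved in polynomial time by linear programming~\cite{Put}.
Fixpoints of $\ell_\infty$-contractions can be approximated with polynomially many queries~\cite{CLY} and, following the subexponential bound of~\cite{FH}, in quasi-polynomial time~\cite{SF}.
Recent algorithms for stochastic games appear in~\cite{OAI,Conc}.
So a quasi-polynomial number of Bellman updates can also be reached by other means, and we claim no new bound on the time complexity of MDPs.
What is new is that logarithmically many nested single-state guesses suffice, and that the resulting trade-off is optimal.

We borrow three ideas.
Maximum spanning trees approximate Laplacians in Vaidya's preconditioners~\cite{BGHNT}.
Parys~\cite{Par} analyzes a recursion through its effect on all small subgames at once.
Our hard chains are nearly decomposable in the sense of~\cite{Cou}.

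\section{Preliminaries}

\paragraph{Notation.}
Logarithms are binary.
Inequalities between vectors are coordinatewise, and a number also stands for the constant vector.

\paragraph{Markov Decision Process (MDP).}
An MDP $P=(S,E,\delta)$ has a finite state set $S=S_d\sqcup S_p$, and each state $s$ has a nonempty set of successors $E(s)\subseteq S$.
At $s\in S_d$ the controller picks a successor.
At $s\in S_p$ the successor $s'$ is drawn with probability $\delta(s,s')\ge\dm$.
A set $T$ of absorbing states forms the targets, and $n\coloneqq|S\setminus T|\ge2$.
A strategy $\sigma$ fixes a successor at every decision state and yields an MC $P_\sigma$.

\begin{remark}\label{rem:exit}
Suppose an MC can leave a set $U$ of at most $m$ states from every state of $U$.
Then it leaves along a simple path of at most $m$ steps with probability at least $\dm^m$.
Hence the expected exit time is at most $m\dm^{-m}$.
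\end{remark}

\paragraph{Objectives and Value.}
We write both objectives as maximization.
A play collects $c(s)\le0$ at each non-target state $s$, and a terminal payoff at the target it reaches.
\begin{itemize}
\item \emph{Weighted reachability.} Here $c=0$, a target $t$ pays $w(t)\ge0$, and plays that avoid $T$ get $0$.
\item \emph{SSP.} The costs $w>0$ are negated: $c=-w$, a target $t$ pays $-w(t)$, and plays that avoid $T$ get $-\infty$. We assume that all values are finite.
\end{itemize}
The value $\val(s)$ is the largest expected payoff from $s$.
An $\eps$-approximation is a vector $v$ with $\|v-\val\|_\infty\le\eps$.
All values lie in $[a,a+C]$, where $a=0$ and $C=w_{\max}$ for reachability, and $-a=C=w_{\max}(1+n\dm^{-n})$ for SSP by Remark~\ref{rem:exit}.

\paragraph{Bellman Update.}
For $s\notin T$, let
\[
Bv(s)\coloneqq c(s)+\begin{cases}\max_{s'\in E(s)}v(s')&s\in S_d,\\ \sum_{s'\in E(s)}\delta(s,s')v(s')&s\in S_p.\end{cases}
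\]
We write $B_\sigma$ for the operator of $P_\sigma$.
Both are monotone, and $B\ge B_\sigma$.
We use two standard facts~\cite{BK,BT}: $\val=B\val$ outside $T$, and some strategy is optimal from all states.
For SSP they hold with arbitrary terminal payoffs.

\paragraph{Runs.}
We formalize the guess-and-verify rule of~\cite{CJSS,CMSS}.

\begin{definition}[Run]
A run maintains a vector $v$ and a stack of \emph{held} states.
Non-target states that are not held are \emph{free}.
Initially the stack is empty and $v=v_0$, which equals the terminal payoff on $T$ and $a$ elsewhere.
There are three kinds of steps.
\begin{itemize}
\item $\mathrm{Update}(s)$, for a free $s$: set $v(s)\gets\max\{v(s),Bv(s)\}$.
\item $\mathrm{Guess}(s,\gamma)$, for a free $s$ and $v(s)<\gamma\le a+C$: save $v$, push $s$, and set $v(s)\gets\gamma$.
\item $\mathrm{Verify}$: pop the top state $s$. If $Bv(s)>v(s)$, keep $v$. Otherwise the guess fails, and the vector saved with it is restored.
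\end{itemize}
The run ends with an empty stack and outputs $v$.
Its \emph{depth} is the largest stack size.
Its \emph{length} is the number of updates and verifications.
\end{definition}

Thus the length counts Bellman updates.
All entries of $v$ stay in $[a,a+C]$.

\begin{lemma}[Soundness]\label{lem:sound}
The output of every run is at most $\val$.
\end{lemma}
\begin{proof}
For a stack $\Gamma$, let $\val_\Gamma$ be the value when the controller, on arriving at a held state, may stop and receive its guess as terminal payoff.
This is again an MDP with the same kind of objective.
We show that $v\le\val_\Gamma$ is invariant.
Updates preserve it by monotonicity.
A guess only adds an option, worth $\gamma$ at $s$.
A failed verification returns to an earlier situation.
If the verification of a guess $\gamma$ at $s$ succeeds, then $\val_\Gamma(s)\ge B\val_\Gamma(s)\ge Bv(s)>\gamma$.
So an optimal strategy does not stop at $s$, and removing that option changes no value.
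\qed\end{proof}

\begin{tcolorbox}
\paragraph{The Power of Guessing.}
Given $n$ and $k$, how long must a run of depth $k$ be to approximate the value, and can such a run be found without knowing an optimal strategy?
\end{tcolorbox}

\section{Guessing Value Iteration with Logarithmic Depth}

This section proves the following result.

\begin{theorem}\label{thm:alg}
Consider an MDP with a weighted reachability objective, or with an SSP objective and finite values.
Let $0<\eps<w_{\max}$, let $0\le k\le\lfloor\log n\rfloor+1$, and put $\lambda\coloneqq n+\log(1/\dm)+\log(w_{\max}/\eps)$.
Algorithm~\ref{alg:solve} performs a run of depth at most $k$ and length at most
\[
\lambda^{\calO(k+1)}\,\dm^{-\lfloor n/2^k\rfloor}
\]
that outputs an $\eps$-approximation.
It is deterministic and stores $k+1$ vectors.
Apart from knowing $\dm$, it accesses the transitions only through Bellman updates.
\end{theorem}

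\paragraph{Outline.}
First, we prove the separator lemma.
Second, we show that solving the parts of a separation repeatedly solves their union.
Finally, we present the algorithm, which benefits from the separators without computing them.

\subsection{Separators in Markov Chains}

\begin{lemma}[Separator]\label{lem:sep}
Consider an MC and a set $U$ of $m\ge1$ states that it can leave from every state of $U$.
For every integer $q\ge1$, there are $X\subseteq U$ with $1\le|X|\le q$ and a partition of $U\setminus X$ into parts of size at most $m/(q+1)$ such that the following holds.
From every initial state, the expected number of transitions between different parts before leaving $U\setminus X$ is at most $m^3-1$.
\end{lemma}
\begin{proof}
Redirect all transitions that leave $U$ to a new state, which moves to a uniformly random state of $U$.
The new chain is irreducible.
Let $p$ be its transition matrix, $\pi$ its stationary distribution, and $f(x,y)\coloneqq\pi(x)p(x,y)$.
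Let $\tau_y$ be the hitting time of $y$, and $\tau_x^+$ the return time to $x$.
The commute time $\kappa(x,y)\coloneqq\EE_x\tau_y+\EE_y\tau_x$ is symmetric and satisfies the triangle inequality.
In every finite irreducible chain, for $x\ne y$~\cite[Corollary~2.8]{AF},
\begin{equation}\label{eq:commute}
\PP_x(\tau_y<\tau_x^+)=\frac1{\pi(x)\kappa(x,y)}\,.
\end{equation}
The left side is at least $p(x,y)$.
So $\kappa(x,y)\le1/\omega(x,y)$, where $\omega(x,y)\coloneqq\max\{f(x,y),f(y,x)\}$.

Take a maximum spanning tree of the complete graph on $U$ with weights $\omega$, and root it.
While some subtree has more than $m/(q+1)$ vertices, choose a minimal such subtree, add its root to $X$, and delete the subtree.
This happens at least once and at most $q$ times.
The parts are the components of the original tree after removing $X$.
Each has at most $m/(q+1)$ vertices.

Let $x$ and $y$ lie in different parts, with $f(x,y)>0$.
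The tree path between them contains some $r\in X$.
By maximality, each of its edges has weight at least $\omega(x,y)\ge f(x,y)$.
Hence $\kappa(x,r)\le m/f(x,y)$.
By~\eqref{eq:commute}, the expected number of visits to $x$ before hitting $r$ is at most $\pi(x)\kappa(x,r)$, from every initial state.
So the transition $(x,y)$ is taken at most $f(x,y)\kappa(x,r)\le m$ times in expectation before leaving $U\setminus X$.
There are at most $m(m-1)$ such pairs.
\qed\end{proof}

\subsection{Solving Sets of States}

Fix an optimal strategy $\sigma$, which is used only in the analysis.
Let $S^\circ$ be the set of non-target states from which $P_\sigma$ can reach $T$.
For $U\subseteq S^\circ$, let $\tau$ be the first time at which the trajectory $(s_t)_{t\ge0}$ of $P_\sigma$ is outside $U$, and define
\[
H_Uv(s)\coloneqq\EE_s\Big[\sum_{t<\tau}c(s_t)+v(s_\tau)\Big].
\]
Call $u$ \emph{harmonic on $U$} if $u=B_\sigma u$ on $U$.
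Then $H_Uv$ is the unique vector that is harmonic on $U$ and equals $v$ outside $U$.
The operator $H_U$ is monotone and preserves the upper bound $a+C$.
If $u\le B_\sigma u$ on $U$, then $u\le H_Uu$.
Since $v_0=\val$ outside $S^\circ$, we have $H_{S^\circ}v_0=\val$.

A \emph{piece} of a run is a segment that verifies exactly the guesses it makes.
If it turns $v$ into $v'$, then $v'\ge v$.
We say that it \emph{solves $U$ up to $\eta$} if $v'\ge H_Uv-\eta$.

\begin{lemma}[Combining parts]\label{lem:rounds}
Apply Lemma~\ref{lem:sep} to $P_\sigma$ and a nonempty $U\subseteq S^\circ$.
Let $\ell\ge1$ be an integer and $N=2n^3\ell$.
Let $a\le v^0\le\dots\le v^N$ satisfy $v^{i+1}\ge H_Wv^i-\eta$ for all $i$ and all parts $W$, where $\eta\ge0$.
If $u\le a+C$ is harmonic on $U\setminus X$, and $u\le v^0$ outside $U\setminus X$, then
\[
v^N\ge u-C2^{-\ell}-n^3\eta\,.
\]
\end{lemma}
\begin{proof}
A \emph{stage} runs $P_\sigma$ until it leaves the current part.
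Let $Q$ be the substochastic matrix of one stage on $U\setminus X$.
By Lemma~\ref{lem:sep}, the expected number of stages is at most $n^3$, that is, $\sum_{i\ge0}Q^i\mathbf 1\le n^3$.
Markov's inequality gives $Q^{2n^3}\mathbf 1\le1/2$, so $Q^N\mathbf 1\le2^{-\ell}$.

The vector $d^i\coloneqq\max\{u-v^i,0\}$ vanishes outside $U\setminus X$, and $d^0\le C$.
For $s$ in a part $W$,
\[
u(s)-v^{i+1}(s)\le H_Wu(s)-H_Wv^i(s)+\eta\le Qd^i(s)+\eta\,.
\]
Hence $d^N\le CQ^N\mathbf 1+\eta\sum_{i\ge0}Q^i\mathbf 1$.
\qed\end{proof}

\subsection{Algorithm for MDPs}

The algorithm tries every state as a separator.
Wrong choices cost time, but they never destroy progress, because pieces only increase $v$.
The parameters are
\[
K\coloneqq6n^4\dm^{-n},\quad
\ell\coloneqq\lceil\log(CK^k/\eps)\rceil,\quad
N\coloneqq2n^3\ell,\quad
m\coloneqq\lfloor n/2^k\rfloor\,.
\]
We also put $\eta_j\coloneqq C2^{-\ell}K^j$, so that $\eta_k\le\eps$.

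\begin{algorithm}[t]
\caption{Nested guessing: start from $v_0$ and call \textsc{Solve}$(k)$}\label{alg:solve}
\begin{algorithmic}[1]
\Procedure{Solve}{$j$}
\If{$j=0$}
\State repeat $m\lceil\dm^{-m}\rceil\ell$ times: update every free state
\Else
\ForAll{free states $r$}
\State $(\mathit{lo},\mathit{hi})\gets(a,a+C)$
\For{$\ell$ iterations}
\State $\gamma\gets(\mathit{lo}+\mathit{hi})/2$
\If{$\gamma>v(r)$}
\State $\mathrm{Guess}(r,\gamma)$
\State repeat $N$ times: \textsc{Solve}$(j-1)$ \label{line:inner}
\State $\mathrm{Verify}$
\EndIf
\State \textbf{if} $v(r)\ge\gamma$ \textbf{then} $\mathit{lo}\gets\gamma$ \textbf{else} $\mathit{hi}\gets\gamma$
\EndFor
\EndFor
\State repeat $N$ times: \textsc{Solve}$(j-1)$ \label{line:final}
\EndIf
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Accuracy]\label{lem:acc}
For $0\le j\le k$, a call to $\mathrm{Solve}(j)$ solves up to $\eta_j$ every set $U\subseteq S^\circ$ of at most $n/2^{k-j}$ free states.
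\end{lemma}
\begin{proof}[Sketch]
Apply Lemma~\ref{lem:sep} to $U$ with $q=1$, and consider the iteration that tries the separator $r$.
By induction, each recursive call solves all parts, so Lemma~\ref{lem:rounds} applies.
It shows that every guess somewhat below $H_Uv(r)$ succeeds.
Bisection therefore raises $v(r)$ far enough, and line~\ref{line:final} propagates the result to $U$.
The complete proof is in Appendix~\ref{app:proofs}.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:acc} for $U=S^\circ$ and Lemma~\ref{lem:sound}, the output lies between $\val-\eps$ and $\val$.
Each level $j\ge1$ holds at most one state and saves one vector.
The length $R_j$ of \textsc{Solve}$(j)$ satisfies $R_0\le2n^2\ell\dm^{-m}$ and $R_j\le(n\ell+1)NR_{j-1}+n\ell$.
Hence
\[
R_k\le(5n^4\ell^2)^k\cdot2n^2\ell\,\dm^{-m}\,,
\]
and $\ell=\calO(\lambda^3)$.
\qed\end{proof}

\paragraph{Numerical Precision.}
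For $k=\lfloor\log n\rfloor+1$ we have $m=0$.
Then all non-target entries lie on the grid $a+C2^{-\ell}\mathbb Z$.
So, on rational inputs, the number of bit operations is quasi-polynomial as well.

\section{The Trade-off Between Depth and Length}

Call an instance \emph{fair} if $\dm\ge1/2$ and the objective is weighted reachability with weights in $[0,1]$.
Let $\Lambda(n,k)$ be the least number such that every fair MDP with $n$ non-target states has a run of depth at most $k$ and length at most $\Lambda(n,k)$ that outputs a $1/4$-approximation.

\begin{theorem}\label{thm:tradeoff}
For all sufficiently large $n$ and all $0\le k\le n$,
\[
\log\Lambda(n,k)=\Theta\left(\frac n{2^k}+\frac{\log^2n}{\log(2+k/\log n)}\right),
\]
with absolute constants.
The lower bound holds already for MCs.
\end{theorem}

In particular, $\Lambda$ is $2^{o(n)}$ if and only if $k\to\infty$.
It is quasi-polynomial if and only if $k\ge\log n-\calO(\log\log n)$, and polynomial if and only if $k=n^{\Omega(1)}$.
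The lower bound holds even if the states and guesses are chosen with full knowledge of the values.

\paragraph{Outline.}
First, we construct short runs of large depth.
Second, we isolate the property of runs that the lower bounds use.
Finally, we analyze a family of hard MCs.

\subsection{Runs with Many Guesses}

The next lemma is an existence statement: its construction uses $\sigma$.

\begin{lemma}\label{lem:many}
Consider an MDP and $\eps$ as in Theorem~\ref{thm:alg}, an integer $q\ge1$, and $d\coloneqq\lfloor\log n/\log(q+1)\rfloor+1$.
Some run of depth at most $qd$ and length $\lambda^{\calO(d)}$ outputs an $\eps$-approximation.
\end{lemma}
\begin{proof}
Define $\ell$, $N$, and $\eta_j$ as before, with $d$ in place of $k$.
We show by induction on $j\le d$ that, from any current vector $v$, every set $U\subseteq S^\circ$ of fewer than $(q+1)^j$ free states is solved up to $\eta_j$ by a piece of additional depth at most $qj$ and length at most $(3n^4\ell)^j$.
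The empty set needs no steps, which covers $j=0$.

Otherwise, take $X$ and the parts from Lemma~\ref{lem:sep}.
Let $\theta(s)\le n\dm^{-n}$ be the expected time for $P_\sigma$ to leave $U$ from $s$.
Put $\beta\coloneqq3n^3\eta_{j-1}$ and $\bar u\coloneqq H_Uv-\beta\theta$.
Then $B_\sigma\bar u=\bar u+\beta$ on $U$.

Guess $\bar u(x)$ at each $x\in X$ with $\bar u(x)>v(x)$.
Then perform $N$ rounds, each of which solves all parts in turn by induction.
We apply Lemma~\ref{lem:rounds} to $H_{U\setminus X}\bar u$, which lies between $\bar u$ and $a+C$.
It shows that the resulting vector $v'$ satisfies $v'\ge\bar u-2n^3\eta_{j-1}$.
At each guessed $x$,
\[
Bv'(x)\ge\bar u(x)+\beta-2n^3\eta_{j-1}>\bar u(x)=v'(x)\,,
\]
so all verifications succeed.
The error is at most $\beta n\dm^{-n}+2n^3\eta_{j-1}\le\eta_j$.
The length is at most $Nn(3n^4\ell)^{j-1}+n\le(3n^4\ell)^j$.

Finally, take $j=d$ and $U=S^\circ$, and use Lemma~\ref{lem:sound}.
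\qed\end{proof}

\subsection{Relaxed Runs}

\begin{definition}[Relaxed run]
A relaxed run on a fair instance is a sequence of vectors and stacks.
It starts from $v_0$, and its first and last stacks are empty.
Each step pushes a state, pops the top state, or raises one non-target entry.
At all times, every free state $s$ satisfies $v(s)\le Bv(s)$.
\end{definition}

\begin{lemma}\label{lem:relax}
For every run of length $R$ on a fair instance, there is a relaxed run with the same output and at most $R$ raises.
\end{lemma}
\begin{proof}
Delete each failed guess together with all steps up to its verification.
A remaining guess is a push and a raise, an update is a raise or does nothing, and a verification is a pop.
The inequality $v(s)\le Bv(s)$ holds initially, after an update of $s$, and after a successful verification of $s$.
Raising other entries preserves it.
\qed\end{proof}

\subsection{Hard Markov Chains}

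Let $b\ge2$ be a power of two, and let $D\ge1$ and $L\ge12\log b$ be integers.
Take a complete $b$-ary tree with leaves at distance $D$ from the root.
Add a state $o$ that moves with equal probability to two targets, of weights $0$ and $1$.
The \emph{mates} of a non-root node are its parent and its $b-1$ siblings.
The only mate of the root is $o$.

A leaf moves to a uniformly random mate.
An inner node moves to a uniformly random mate with probability $2^{-L}$, and to a uniformly random child otherwise.

We implement each node by a private acyclic gadget of fair coins, whose first state is the node itself.
A binary tree of $b-1$ coins selects a mate, and another selects a child.
For an inner node, a path of $L$ coins leads to the mate selector, and each of these coins diverts to the child selector with probability $1/2$.
For the root, the path ends in $o$.
The resulting MC $M(b,D,L)$ is fair.
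It has at most $2b^D(L+2b)$ non-target states, all of value $1/2$.
We may pad it with states that move directly to $o$.

\begin{lemma}\label{lem:hard}
Suppose a relaxed run of depth at most $k$ on $M(b,D,L)$, possibly padded, outputs a $1/4$-approximation using $R<2^{L/2-1}$ raises.
Then
\[
k\ge D\qquad\text{and}\qquad R\ge\Big(\frac L{4\log b}\Big)^{D-k/(b-1)}.
\]
\end{lemma}
\begin{proof}[Sketch]
While nothing in the subtree of a node is held, the node and its children have almost equal entries.
So a noticeable increase at the node requires a guess in its subtree.
While this guess is open, every child must follow to within $\Omega(L)$ bits of relative precision.
Some child needs a guess of its own, which gives $k\ge D$.
Moreover, the children gain only $\calO(\log b)$ bits per noticeable increase, unless $b-1$ further guesses are open.
So each level of the tree either multiplies the length or uses up $b-1$ guesses.
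The complete proof is in Appendix~\ref{app:proofs}.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:tradeoff}]
Write $z\coloneqq2+k/\log n$.
Since $k\le n$, we have $\log^2n/\log z=\Omega(\log n)$.

\emph{Upper bound.}
We may assume $w_{\max}>1/4$, and then $\lambda=\calO(n)$.
For $k\le\lfloor\log n\rfloor+1$, Theorem~\ref{thm:alg} gives $\log\Lambda\le n/2^k+\calO(\log^2n)$, and $z\le4$.
For larger $k$, apply Lemma~\ref{lem:many} with $q=\lfloor k/(\lfloor\log n\rfloor+1)\rfloor$.
Then $qd\le k$ and $z\le3(q+1)$, so $d=\calO(\log n/\log z)$.

\emph{First term of the lower bound.}
We may assume $n/2^k\ge64$, since otherwise the second term dominates.
Take $b=2$, $D=k+1$, and $L=\lfloor n/2^{k+2}\rfloor-4\ge12$.
The chain has at most $n$ non-target states.
Since $k<D$, Lemmas~\ref{lem:relax} and~\ref{lem:hard} give $\log\Lambda\ge L/2-1=\Omega(n/2^k)$.

\emph{Second term of the lower bound.}
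Let $b$ be the least power of two with $b\ge64z^2$.
If $b>n^{1/4}$, then the term is $\calO(\log n)$, and $\Lambda\ge n$ because every entry may have to be raised.
Otherwise, take $L=\lfloor\sqrt n/4\rfloor$ and
\[
D=\Big\lfloor\frac{\log n}{2\log b}\Big\rfloor\ge\frac{\log n}{4\log b}\,.
\]
For large $n$, the chain has at most $n$ non-target states, and $L/(4\log b)\ge n^{1/3}\ge3$.
Since $b\ge256$, we have $(b-1)/\log b\ge\sqrt b\ge8z$.
Together with $k\le z\log n$, this gives $k/(b-1)\le D/2$.
Lemmas~\ref{lem:relax} and~\ref{lem:hard} now yield
\[
\log\Lambda\ge\min\Big\{\frac L2-1,\ \frac{D\log n}6\Big\}=\Omega\Big(\frac{\log^2n}{\log z}\Big).
\]
\qed\end{proof}

\section{Runs from Above and Stochastic Games}

Algorithm~\ref{alg:solve} stops after a number of steps fixed in advance, whereas the algorithms of~\cite{CJSS} also iterate an upper bound.
We show that this difference matters.

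In a turn-based stochastic game, some decision states belong to a minimizer, and $B$ takes a minimum there.
Runs and Lemma~\ref{lem:relax} carry over unchanged.
When the target weights are $0$ and $1$, a \emph{run from above} is the mirror image of a run.
It starts from $1$, its updates and guesses lower entries, and a verification succeeds if $Bv(s)<v(s)$.
The map $v\mapsto1-v$ exchanges the two kinds of runs, the two players, and the two weights.

\begin{theorem}\label{thm:games}
For every $m\ge2$ there are the following fair instances, in which a target is reached almost surely under all strategies.
Let $k\le m-2$.
\begin{enumerate}
\item An MDP with $3m+1$ non-target states, on which every run from above of depth at most $k$ that outputs a $1/4$-approximation has length at least $2^{m-k-2}$.
\item A game with $6m+2$ non-target states and a state $s^*$, on which every run from either side of depth at most $k$ that approximates $\val(s^*)$ within $1/8$ has length at least $2^{m-k-2}$.
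\end{enumerate}
\end{theorem}
\begin{proof}
Take $o$ and the two targets as before.
For $1\le i\le m$, add a \emph{lane} $\{x_i,y_i,z_i\}$.
The state $x_i$ moves to $y_i$ or $z_i$ with equal probability.
At $y_i$ the minimizer chooses among $o,x_1,\dots,x_{i-1}$, and at $z_i$ among $x_1,\dots,x_m$.
Every strategy reaches $o$ almost surely, so all these states have value $1/2$.

Consider a relaxed run from below.
Entries only increase and $v(o)\le1/2$ at the end, so $v(o)\le1/2$ throughout.
Let $\mu\coloneqq\min_iv(x_i)\ge0$.
At any time, there are $m-k$ lanes $i_1<\dots<i_{m-k}$ with no held state.
Their Bellman inequalities give
\[
v(x_{i_1})\le\frac{\mu+1/2}2\,,\qquad v(x_{i_j})\le\frac{\mu+v(x_{i_{j-1}})}2\,.
\]
Hence $v(x_{i_j})\le\mu+2^{-j-1}$.
In particular, the last two of these entries are at most $\mu+2^{-(m-k)}$.
A raise changes at most one of them, so it increases $\mu$ by at most $2^{-(m-k)}$.
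Reaching $\mu\ge1/4$ therefore takes at least $2^{m-k-2}$ raises.
The mirror image of this instance proves the first item.

For the second item, take the instance and its mirror image with a common $o$.
Let $s^*$ move with equal probability to the two copies of $z_1$.
The output of a run from below satisfies $v\le Bv$ at all non-target states.
Following maximizing successors leads to $o$ almost surely, so $v\le1/2$ in the maximizer's copy.
Thus $v(s^*)\le(\mu+1/2)/2$, and $v(s^*)\ge3/8$ forces $\mu\ge1/4$.
The game is its own mirror image, so the same bound holds from above.
\qed\end{proof}

\section{Conclusion and Future Works}

We have shown that logarithmically many nested guesses make VI quasi-polynomial on MDPs, with no preprocessing.
On fair instances we have determined the best trade-off between depth and length, and shown that runs of sublinear depth remain exponential for stochastic games.

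Our lower bounds concern runs on the given model.
They do not cover methods that transform the model, guess whole vectors~\cite{HK}, or extrapolate them~\cite{QK}.
It would be interesting to find the deep runs of Lemma~\ref{lem:many} without first computing an optimal strategy.
Another direction is to test whether the separators of Lemma~\ref{lem:sep} improve the heuristic choice of states in~\cite{CJSS}.

\appendix
\section{Complete Proofs}\label{app:proofs}

\begin{proof}[of Lemma~\ref{lem:acc}]
We may assume $U\ne\emptyset$.
Let $u\coloneqq H_Uv$, where $v$ is the vector at the start of the call.
Then $u\le a+C$.
Throughout the call, the current vector is at least $u$ outside $U$.
We use induction on $j$.

\emph{Base case.}
Here $|U|\le m$.
A sweep turns a vector $v'$ into one that is at least $B_\sigma v'$ on $U$.
So after $i$ sweeps, the deficit at $s$ with respect to $u$ is at most $C$ times the probability that $P_\sigma$, started at $s$, stays in $U$ for $i$ steps.
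By Remark~\ref{rem:exit}, the final deficit is at most
\[
C(1-\dm^m)^{\lceil\dm^{-m}\rceil\ell}\le C2^{-\ell}=\eta_0\,.
\]

\emph{Inductive step.}
Lemma~\ref{lem:sep} with $q=1$ gives $X=\{r\}$ and parts of size at most $n/2^{k-j+1}$.
The parts consist of free states, whether or not $r$ is held.
By induction, every call on line~\ref{line:inner} in the iteration for $r$, and every call on line~\ref{line:final}, solves all parts up to $\eta_{j-1}$.
So Lemma~\ref{lem:rounds} applies to these sequences of $N$ calls, with error at most $\zeta\coloneqq2n^3\eta_{j-1}$.

Put $\beta\coloneqq3n^3\dm^{-n}\eta_{j-1}$.
We claim that every guess $\gamma\le u(r)-\beta$ at $r$ succeeds.
Let $h(s)$ be the probability that $P_\sigma$ visits $r$ before leaving $U$, so that $h(r)=1$ and $h=0$ outside $U$.
The vector
\[
u_\gamma\coloneqq u-(u(r)-\gamma)h
\]
is at most $u$ and is harmonic on $U\setminus\{r\}$.
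It equals $\gamma$ at $r$ and $u$ outside $U$.
By Lemma~\ref{lem:rounds}, the vector $v'$ at the time of verification satisfies $v'\ge u_\gamma-\zeta$.
Let $\alpha$ be the probability of returning from $r$ to $r$ before leaving $U$.
By Remark~\ref{rem:exit}, $1-\alpha\ge\dm^n$.
Therefore
\[
Bv'(r)\ge B_\sigma u_\gamma(r)-\zeta
=\gamma+(1-\alpha)(u(r)-\gamma)-\zeta
\ge\gamma+\beta\dm^n-\zeta>\gamma\,,
\]
which proves the claim.

The bisection for $r$ thus maintains $v(r)\ge\mathit{lo}$ and $\mathit{hi}\ge u(r)-\beta$.
It ends with $\mathit{hi}-\mathit{lo}=\eta_0$.
Hence $v(r)\ge u(r)-\beta-\eta_0$ from then on.
On line~\ref{line:final}, apply Lemma~\ref{lem:rounds} to the harmonic vector $u-\beta-\eta_0$.
The final deficit is at most
\[
\beta+\eta_0+\zeta\le6n^3\dm^{-n}\eta_{j-1}\le\eta_j\,.
\]
\qed\end{proof}

\begin{proof}[of Lemma~\ref{lem:hard}]
Put $\rho\coloneqq2^{-L/2}$ and $A\coloneqq L/(4\log b)\ge3$.
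The assumptions give $\rho R<1/2$, hence $(1-\rho)^R>1/2$, and also $2b\rho<1/2$.

Let $e_t\coloneqq1/2-v_t$ be the error after $t$ steps.
It is nonincreasing in $t$.
We have $e_t(o)\ge0$, because this holds at the end.
For a node $x$, let $\bar e_t(x)$ be the mean error of its mates.
The \emph{region} of $x$ consists of the gadgets of all nodes in its subtree.
The node is \emph{clean} when no state of its region is held.

\emph{Step 1: Clean nodes.}
If $x$ is clean, then
\begin{align}
e(x)&\ge\bar e(x),\label{eq:mates}\\
0\le e(y)-e(x)&\le2b\rho^2\big(e(x)-\bar e(x)\big)\quad\text{for every child }y.\label{eq:children}
\end{align}
We prove this from the leaves upward.
Composing the Bellman inequalities along the acyclic gadget of $x$ shows that $e(x)$ is at least the expected error at the exit of the gadget.
For a leaf, this is~\eqref{eq:mates}.
For an inner node, let $y$ be a child of least error.
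It is clean, so~\eqref{eq:mates} gives $b\,e(y)\ge e(x)+(b-1)e(y)$.
Hence all children have error at least $e(x)$.
The inequality for the gadget of $x$ reads
\[
\frac{1-\rho^2}b\sum_{y\text{ child of }x}\big(e(y)-e(x)\big)\le\rho^2\big(e(x)-\bar e(x)\big).
\]
All terms on the left are nonnegative, so both statements follow.

\emph{Step 2: Episodes.}
An \emph{episode} of $x$ is an interval $[t,t']$ between consecutive times at which $x$ is clean.
Either it is a single step, or it begins by pushing a state of the region and ends by popping that state.
Its \emph{height} is the stack size at time $t$, and its \emph{drop} is $e_t(x)-e_{t'}(x)$.
It is \emph{significant} if
\[
e_t(x)-e_{t'}(x)>\rho\big(e_t(x)-\bar e_{t'}(x)\big).
\]
By~\eqref{eq:mates}, the right side is nonnegative.
So a significant episode contains a raise of $x$, and has the same stack at both ends.
Over all nodes, at most $R$ episodes have positive drop.

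The error of the root falls by at least $1/4$, while each of its insignificant episodes has drop at most $\rho/2$.
Since $\rho R<1/2$, the root has a significant episode.

\emph{Step 3: The children follow.}
Fix a significant episode $[t,t']$ of an inner node $x$, with drop $\Delta$ and height $h$.
The bottom $h$ stack entries lie outside the region of $x$ and stay in place during $[t,t']$.
Every child is clean at $t$ and $t'$, so its episodes tile this interval, and all have height at least $h$.

For a child $y$ and $i\in[t,t']$, define the \emph{gap} $g_i(y)\coloneqq e_i(y)-e_{t'}(x)$.
By~\eqref{eq:children} and significance,
\begin{equation}\label{eq:gap}
g_t(y)\ge\Delta\,,\qquad0\le g_{t'}(y)\le2b\rho\Delta<\Delta/2\,.
\end{equation}
During $[t,t']$, all mates of $y$ have error at least $e_{t'}(x)$.
So an insignificant episode of $y$ leaves at least a fraction $1-\rho$ of its gap.
Since $(1-\rho)^R>1/2$, inequality~\eqref{eq:gap} forces every child to have a significant episode inside $[t,t']$.

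\emph{Step 4: The bound on the depth.}
Several entries change during $[t,t']$, so this episode begins with a push.
Since $b\ge2$, the pushed state lies outside the region of some child.
A significant episode of that child starts after the push and before the matching pop.
Its height is therefore at least $h+1$.
Descending from the root, we obtain an episode of a leaf with height at least $D$.
Hence $k\ge D$.

\emph{Step 5: Many episodes or a high one.}
We claim that $[t,t']$ contains at least $A$ significant episodes of children, or one of height at least $h+b-1$.
Suppose it contains $J$ of them, all of height at most $h+b-2$.

At time $i$, record for each child its gap at the latest time up to $i$ at which it was clean.
Let $\phi_i$ be the least recorded gap.
It changes only when an episode of a child with positive drop ends, and at most one such episode ends at each step.
If that episode is insignificant, then $\phi_i\ge(1-\rho)\phi_{i-1}$.

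Suppose instead that a significant episode of $y$ ends at time $i$.
Then at most $b-2$ held states lie in the region of $x$.
So one of the $b-1$ siblings of $y$, say $y'$, is clean.
Step $i$ takes place in the region of $y$, so $g_i(y')\ge\phi_{i-1}$.
All mates of $y$ have error at least $e_{t'}(x)$, so~\eqref{eq:mates} gives $g_i(y)\ge g_i(y')/b$.
Hence $\phi_i\ge\phi_{i-1}/b$.

Combining these estimates with~\eqref{eq:gap},
\[
2b\rho\Delta\ge\phi_{t'}\ge(1-\rho)^Rb^{-J}\Delta\ge b^{-J}\Delta/2\,.
\]
Thus $(J+1)\log b\ge L/2-2$.
Since $L\ge12\log b$, we get $J\ge A$.

\emph{Step 6: The bound on the length.}
Consider a significant episode of height $h$ of a node at distance $j$ from the leaves.
We show by induction on $j$ that it contains at least $A^{j-(k-h)/(b-1)}$ raises in the region of the node.
For $j=0$ it contains a raise, and $h\le k$.
For $j\ge1$, use Step~5.
Distinct episodes of children count disjoint sets of raises, so the first alternative gives at least
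\[
A\cdot A^{j-1-(k-h)/(b-1)}
\]
raises.
The second gives at least $A^{j-1-(k-h-(b-1))/(b-1)}$, which is the same number.
Applying this to a significant episode of the root yields $R\ge A^{D-k/(b-1)}$.
\qed\end{proof}

\end{document}
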